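\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}

\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{A Short Proof of Finite Convergence for Cogill's Primal-Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The primal-dual method improves a feasible solution of a linear program along directions supplied by an auxiliary program, the dual of the restricted primal (DRP). For discounted Markov decision processes, Cogill found a closed form for the optimal direction and proved that the resulting algorithm reaches the optimal value function after finitely many iterations.

We give a short proof of this theorem from a single comparison principle. We first show that the directions decrease from one iteration to the next, whether or not they solve the DRP. We then deduce both finite convergence, with arbitrary tie-breaking, and the optimality of the directions. Finally, in a separate argument, we show that the number of iterations can be exponential for every fixed positive discount factor.
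\end{abstract}

\section{Introduction}

In a discounted Markov decision process (MDP), a controller chooses actions that incur costs and steer a Markov chain, with the goal of making the expected discounted cost as small as possible. The classical solution methods are value iteration, policy iteration and linear programming \cite{howard,puterman}. When the discount factor is fixed, policy iteration is strongly polynomial \cite{ye}.

Looking for an algorithm whose running time would not depend on the discount factor, Cogill \cite{cogill} applied the primal-dual method \cite{ps} to the linear program of an MDP. His main result is that an explicit vector is the unique optimal solution of the DRP, and that the algorithm which follows this vector finds the optimal value function in finitely many iterations. The proof has six lemmas. Two of them use discounted visit counts to study a change of one row in a transition matrix. Three more establish feasibility and optimality for the DRP, and convergence then comes from a general lemma about the primal-dual method. This route assumes that there are no ties in the choice of the entering constraint. Ties are treated by a separate, informal reduction to policy iteration. We know of no later proof of the theorem.

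Our proof runs in the opposite order. We begin by comparing consecutive directions, without reference to the DRP. One comparison shows that the new direction lies below the old one, which gives convergence with or without ties. The same comparison, read backwards, shows that the new direction moves away from the discarded constraint, which is the delicate point in feasibility for the DRP. The two matrix lemmas, the general convergence lemma and the separate treatment of ties are then unnecessary.

The tools are classical. The comparison principle expresses the nonnegativity of $(I-\gamma P)^{-1}$, and the first comparison is Howard's policy improvement argument \cite{howard}, whose relevance Cogill points out in \cite[Section 4]{cogill}. We also keep two steps of his proof in shortened form, and identify them below. For related algorithms on deterministic discounted games, Kozachinskiy \cite{koz} likewise measures progress through the directions, while Fearnley, Jurdzi\'nski and Savani \cite{fjs} use a monotone parameter together with an anti-cycling rule.

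\section{Background on the primal-dual method}
\label{sec:method}

Let $L_a$ be row vectors and $c_a$ scalars, with $a$ ranging over a finite set, and consider
\begin{equation}
\label{eqn:lp}
\begin{array}{rl}
\text{maximize:} & \one^T v \\
\text{subject to:} & L_a v \le c_a \quad \text{for all } a.
\end{array}
\end{equation}
At a feasible $v$, constraint $a$ has \emph{slack} $c_a - L_a v \ge 0$. The set of \emph{tight} constraints, those with zero slack, is denoted by $J$. The \textbf{DRP} at $v$ is
\[
\begin{array}{rl}
\text{maximize:} & \one^T x \\
\text{subject to:} & L_a x \le 0 \quad \text{for all } a \in J, \\
& x \le \one.
\end{array}
\]
Vector inequalities are componentwise. A step in a direction $\hat v$ replaces $v$ by $v + \theta \hat v$, where
\begin{equation}
\label{eqn:ratio}
K = \{ a \mid L_a \hat v > 0 \}, \qquad
\theta = \min_{a \in K} \frac{c_a - L_a v}{L_a \hat v}.
\end{equation}
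The step is defined whenever $K \ne \emptyset$. It subtracts $\theta L_a \hat v$ from the slack of constraint $a$, so two facts can be read off from (\ref{eqn:ratio}).

\head{Observation 1:} The step preserves feasibility. A constraint in $K$ is tight after the step exactly when it attains the minimum in (\ref{eqn:ratio}).

\head{Observation 2:} We have $\theta > 0$ if and only if $L_a \hat v \le 0$ for all $a \in J$.

\section{The primal-dual algorithm for discounted MDPs}
\label{sec:mdp}

Consider an MDP with a set $\mathcal S$ of $n$ states, $m$ actions, and discount factor $\gamma \in [0,1)$. A state-action pair $a = (i,u)$ has transition probabilities $P_{ij}(u)$ and a cost $c_a$. As in \cite{cogill}, the costs are nonnegative, so that $v=0$ is feasible for (\ref{eqn:lp}). The linear program of the MDP is (\ref{eqn:lp}) with
\[
L_{(i,u)} x = x_i - \gamma \sum_{j} P_{ij}(u) x_j .
\]
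Since an average is at most a maximum,
\begin{equation}
\label{eqn:max}
L_{(i,u)} x \ge (1-\gamma) x_i \qquad \text{whenever } x_i = \max_j x_j .
\end{equation}

A \emph{partial policy} is a set $H$ of pairs with distinct states, and $G$ denotes the set of these states. It is a \emph{policy} if $G = \mathcal S$. The discounted cost $v^\mu$ of a policy $\mu$ is the unique solution of $L_a v^\mu = c_a$ for $a \in \mu$. A policy is optimal if its cost is componentwise at most that of every policy, and its cost is then the optimal value function.

\subsection{Statement of the algorithm}

The \emph{direction} of a partial policy $H$ is the vector $\hat v$ defined by
\begin{equation}
\label{eqn:dir}
\hat v_i = 1 \quad \text{for } i \notin G, \qquad\qquad L_a \hat v = 0 \quad \text{for } a \in H.
\end{equation}
Let $P_{H,G}$ and $P_{H,\overline G}$ hold the transition probabilities from the pairs in $H$ to the states inside and outside $G$. The row sums of $\gamma P_{H,G}$ are below $1$, so (\ref{eqn:dir}) has a unique solution. It is Cogill's closed form
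\[
\hat v_G = \gamma (I - \gamma P_{H,G})^{-1} P_{H,\overline G} \one .
\]

\head{Primal-dual algorithm \cite{cogill}:} Start with $v = 0$ and $H = \emptyset$. While $G \ne \mathcal S$, repeat the following.
\begin{enumerate}
\item Compute the direction $\hat v$ of $H$.
\item Compute $K$ and $\theta$ from (\ref{eqn:ratio}), and choose a pair $p \in K$ that attains the minimum.
\item Replace $v$ by $v + \theta \hat v$.
\item If $H$ has a pair $q$ at the state of $p$, delete it. Then insert $p$ into $H$.
\end{enumerate}
We say that $p$ \emph{enters} and $q$ \emph{leaves}. A \emph{tie} occurs when there is more than one choice for $p$.

\subsection{An example with steps of length zero}

The proof in \cite{cogill} that $\hat v$ solves \textbf{DRP} rests on two assumptions. The absence of ties is the hypothesis of Lemma 2 of that paper. The base case of that lemma also takes $J$ to be empty at $v=0$, which means that all costs are positive. Neither assumption can simply be dropped.

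\head{Example:} Take two absorbing states and one action. With costs $(1,1)$, the first iteration has a tie and makes both constraints tight, and the second direction $(0,1)$ is infeasible for \textbf{DRP}. With costs $(0,1)$ there are no ties, but the first direction $(1,1)$ is infeasible for \textbf{DRP}.

\medskip
In both cases the exceptional iteration has $\theta = 0$. Part (b) of the theorem below shows that no other exceptions occur.

\subsection{Convergence and optimality of the updates}
\label{subsec:proof}

Lemma 1 is the comparison principle. Lemma 2 applies it to two consecutive directions, once each way. Theorem 3 then gives the result of \cite{cogill}.

\head{Lemma 1:} Let $H$ be a partial policy. If $x_i \le y_i$ for all $i \notin G$ and $L_a x \le L_a y$ for all $a \in H$, then $x \le y$.

\head{Proof:} Let $d_i$ be a largest component of $d = x - y$. If $i \notin G$, then $d_i \le 0$ by assumption. Otherwise $H$ has a pair $a$ at state $i$, and (\ref{eqn:max}) gives $(1-\gamma) d_i \le L_a d \le 0$. \done

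\head{Lemma 2:} Suppose that an iteration changes $H$ into $H'$, and let $\hat v$ and $\hat v'$ be their directions. Then $\hat v' \le \hat v$ and $\hat v' \ne \hat v$. If a pair $q$ leaves, then $L_q \hat v' < 0$.

\head{Proof:} Both directions equal $1$ outside the state set $G' \supseteq G$ of $H'$. The entering pair satisfies $L_p \hat v' = 0 < L_p \hat v$, so the directions differ. Every other pair $a \in H'$ lies in $H$, so $L_a \hat v' = 0 = L_a \hat v$. Lemma 1, applied to $H'$, gives $\hat v' \le \hat v$.

If $q$ leaves, then $G' = G$ and $q$ is the only pair of $H$ outside $H'$. If we had $L_q \hat v' \ge 0 = L_q \hat v$, then Lemma 1, applied to $H$, would give $\hat v' \ge \hat v$, a contradiction. \done

\head{Theorem 3:} The following statements hold however ties are broken.
\begin{enumerate}
\item[(a)] The algorithm is well defined and stops after at most $1 + m + \cdots + m^{n-1}$ iterations. When it stops, $H$ is an optimal policy and $v$ is the optimal value function.
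\item[(b)] In every iteration with $\theta > 0$, the direction $\hat v$ is the unique optimal solution of \textbf{DRP}.
\item[(c)] If no ties occur, then $\theta > 0$ in every iteration after the first. The first iteration has $\theta > 0$ if all costs are positive.
\end{enumerate}
In particular, under the two assumptions of \cite{cogill}, $\hat v$ is the unique optimal solution of \textbf{DRP} in every iteration.

\head{Proof:} (a) The first direction is $\one$, so $\hat v \le \one$ throughout by Lemma 2. Hence $\hat v$ attains its maximum at every $i \notin G$, and by (\ref{eqn:max}) the pairs at such a state lie in $K$. Thus every step is defined. By Observation 1 and (\ref{eqn:dir}), $v$ stays feasible and $H \subseteq J$ throughout.

The direction depends only on $H$, so by Lemma 2 no $H$ occurs twice. The set $G$ never shrinks, and a given set of $k$ states carries $m^k$ partial policies. This gives the bound. At the end $H$ is a policy consisting of tight pairs, so $v = v^H$. For any policy $\mu$ we have $L_a v \le c_a = L_a v^\mu$ for all $a \in \mu$, and so $v \le v^\mu$ by Lemma 1.

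(b) Since $\hat v \le \one$, Observation 2 shows that $\hat v$ is feasible for \textbf{DRP}. Any feasible $x$ has $x_i \le 1 = \hat v_i$ for $i \notin G$, and $L_a x \le 0 = L_a \hat v$ for $a \in H \subseteq J$. Lemma 1 gives $x \le \hat v$, so $\one^T x < \one^T \hat v$ unless $x = \hat v$.

(c) In the first iteration $K$ contains all pairs and $\theta = \min_a c_a/(1-\gamma)$. Assume that no ties occur, so that after each step $p$ is the only tight pair in $K$. We show by induction that each step leaves tight only the pairs in $H \cup \{p\}$, with $H$ taken before its update. This holds for the first step, since $K$ contains all pairs.

At the start of a later iteration, the induction hypothesis says that $J$ consists of the current $H$ and the pair $q$ that has just left, if there is one. We have $L_a \hat v = 0$ for $a \in H$, and $L_q \hat v < 0$ by Lemma 2. Hence $\theta > 0$ by Observation 2. The step therefore gives $q$ positive slack, and it does not reduce the slack of any pair outside $K$. Only the pairs in $H \cup \{p\}$ are tight afterwards. \done

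The domination argument in (b) is that of \cite[Lemma 4]{cogill}, and the induction in (c) is a condensed form of the one in \cite[Lemma 2]{cogill}. The second paragraph of the proof of our Lemma 2 takes the place of the appendix of that paper. Part (a) depends on neither (b) nor (c), which is why ties need no argument of their own.

\section{Analysis of the number of iterations}
\label{sec:analysis}

The proof of the main theorem is complete, and nothing in it depends on this section. Here we show that its exponential bound cannot be replaced by a polynomial one.

Regard each step as a motion with velocity $\hat v$ lasting for time $\theta$. This gives a piecewise linear path $v(t)$, $0 \le t \le T$. We have $\hat v \le \one$ with equality outside $G$, and $G$ never shrinks, so $v(t) \le t\one$ with equality outside the current $G$. Since $v(t)$ is feasible and the pairs in $H$ are tight,
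\begin{equation}
\label{eqn:stop}
v_i(t) = \min\Bigl\{\, t,\ \min_u \Bigl( c_{(i,u)} + \gamma \sum_j P_{ij}(u) v_j(t) \Bigr) \Bigr\} \qquad \text{for all } i \in \mathcal S.
\end{equation}
This is Bellman's equation with an added option to stop at cost $t$, as in Whittle's retirement formulation of bandit problems \cite{whittle}.

To give the path many pieces we use a ladder of minima and averages. Such ladders appear in \cite{mc,abgj}. The folding recursion below is, up to scaling, the one in Kaul and V\'egh's analysis \cite[Lemma 6]{kv} of the example of \cite{abgj}.

\head{Proposition 4:} For every $\gamma \in (0,1)$ and $N \ge 1$, there is an MDP with $2N+2$ states and two actions on which the algorithm takes at least $2^{N-1}$ iterations, however ties are broken.

\head{Proof:} Put $M = 1/(1-\gamma)$ and $\rho = \gamma/4$. The states are $\ell_k$ and $r_k$ for $0 \le k \le N$. The states $\ell_0$ and $r_0$ are absorbing, with costs $2$ and $1$. For $k \ge 1$, at $\ell_k$ the controller pays $\rho^k$ and chooses between moving to $\ell_{k-1}$ and moving to $r_{k-1}$. At $r_k$ it pays nothing and moves to each of these two states with probability $1/2$. The two actions coincide wherever no choice is described.

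The final value at $\ell_0$ is $2M$, so $T \ge 2M \ge M+1$. Let $t \in [M, M+1]$. Equation (\ref{eqn:stop}) gives $v_{\ell_0} = \min\{t,2M\} = t$ and $v_{r_0} = \min\{t,M\} = M$. At every other state, the inner minimum in (\ref{eqn:stop}) is at most $1 + \gamma t \le t$. Hence, for $k \ge 1$,
\[
v_{\ell_k} = \rho^k + \gamma \min\{ v_{\ell_{k-1}}, v_{r_{k-1}} \}, \qquad
v_{r_k} = \frac{\gamma}{2} \bigl( v_{\ell_{k-1}} + v_{r_{k-1}} \bigr).
\]
The scaled differences $z_k = (v_{\ell_k} - v_{r_k})/\rho^k$ therefore satisfy
\[
z_0 = t - M, \qquad z_k = 1 - 2|z_{k-1}|.
\]
As $t$ crosses $[M,M+1]$, the function $z_1$ sweeps linearly across $[-1,1]$ once. The map $z \mapsto 1 - 2|z|$ turns each sweep into an upward sweep followed by a downward one. Thus $z_N$ has $2^{N-1}$ linear pieces, with slopes of alternating sign. During a single iteration $z_N$ is an affine function of $t$, so there are at least $2^{N-1}$ iterations. \done

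Section 4 of \cite{cogill} closes with two questions. Positive answers would bound the number of iterations by a polynomial in $n$ and $m$, for fixed $\gamma$ in one case and uniformly in $\gamma$ in the other. Proposition 4 shows that neither bound holds.

\section{Conclusions}

We proved Cogill's theorem by comparing each direction with the next. The directions decrease, so the algorithm terminates under any tie-breaking rule. Whenever the value function moves, it follows the unique optimal solution of the DRP. The path it traces is the value function of a stopping problem with a rising stopping cost, and this path can have exponentially many pieces even for a fixed discount factor. A polynomial variant of the algorithm would have to skip over pieces of the path or follow a different one.

\end{document}
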